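# The Price of Scalability in $L_1$-subspace Signal Processing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Optimal $L_2$ principal components are scalable: one ordered basis contains the best $K$ components for every $K$. Maximum-projection $L_1$ components are not, and we determine how much must be lost to make them so. For every data matrix there are $n$ orthonormal vectors whose first $K$ are within a factor $\frac12\sqrt{\ln n}+o(1)$ of the jointly optimal $L_1$ metric, for all $K\le n$ at once. This is best possible up to the vanishing additive term. For $n=2$ the best factor is exactly $\sec(\pi/8)$. The customary deflation design loses $\sqrt n$ in the worst case. We also give an algorithm that attains the asymptotically optimal factor on data of fixed rank $d$, at cost $\mathcal O(N^d)$ in the number of samples $N$.

## I. Introduction

A subspace processor is often designed before the number of components it will use is known. With the singular-value decomposition (SVD) this costs nothing, since one ordered basis can be truncated optimally at every length. Outlier-resistant components obtained by $L_1$ projection maximization [1]–[4] behave differently. Markopoulos, Karystinos, and Pados [1] reduced their design to a binary nuclear-norm maximization and pointed out that the *scalability property* fails: an optimal set of $K$ components need not extend to an optimal set of $K+1$.

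Later work gave exact [2], constant-factor [5], and local-search [6] algorithms for a single prescribed $K$. Ordered components are usually obtained by deflation [3], [7], and nested robust designs have been formulated on flag manifolds [8], [9]. To our knowledge, the following question has not been asked: *how close can one ordered basis come to the joint $L_1$ optimum at every length $K\le n$?*

We show that the worst-case factor $\rho_n$ satisfies
$$\rho_n^2=\tfrac14\ln n+\mathcal O(1),$$
uniformly in the dimension, rank, and number of samples. Thus no constant factor is possible, but the loss grows very slowly, and rank-one data are the worst case up to a term that tends to zero. We then show that the candidate set built in [1] for one component suffices to compute a nearly optimal ordered basis.

## II. Problem Statement

Let $\mathbf X\in\mathbb R^{D\times N}$ be a nonzero data matrix of rank $d$. We write $\|\cdot\|_1$ for the entrywise $L_1$ norm, $\|\cdot\|_2$ for the Euclidean (Frobenius) norm, and $\|\cdot\|_*$ for the nuclear norm. A matrix $\mathbf C$ is a *contraction* if $\mathbf C\mathbf C^T\preceq\mathbf I$. Define
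$$\mathcal Z=\{\mathbf X\mathbf b:\mathbf b\in[-1,1]^N\},\qquad f(\mathbf r)=\|\mathbf X^T\mathbf r\|_1=\max_{\mathbf z\in\mathcal Z}\mathbf z^T\mathbf r .$$
Since $\|\mathbf A\|_*$ is the maximum of $\operatorname{tr}(\mathbf C^T\mathbf A)$ over contractions, we may define, for every $K\ge1$,
$$V_K=\max_{\mathbf z_1,\dots,\mathbf z_K\in\mathcal Z}\|[\mathbf z_1\cdots\mathbf z_K]\|_*=\max_{[\mathbf c_1\cdots\mathbf c_K]\text{ contraction}}\ \sum_{k=1}^K f(\mathbf c_k).\tag{1}$$
For $K\le D$ the second maximum is attained by orthonormal columns, so $V_K$ is the optimal $K$-component metric [1, Prop. 4].

Let $n\le D$ and let $\mathbf R=[\mathbf r_1\cdots\mathbf r_n]$ satisfy $\mathbf R^T\mathbf R=\mathbf I_n$. The loss of $\mathbf R$ and the *price of scalability* are
$$\rho(\mathbf X,\mathbf R)=\max_{K\le n}\frac{V_K}{\sum_{k\le K}f(\mathbf r_k)},\qquad \rho_n=\sup_{\mathbf X}\min_{\mathbf R}\rho(\mathbf X,\mathbf R).$$
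The supremum runs over all $D\ge n$ and all $N$. The corresponding $L_2$ quantity equals $1$.

The answer involves the numbers
$$w_k=\sqrt k-\sqrt{k-1},\qquad \gamma_n^2=\sum_{k=1}^n w_k^2 .$$
We have $w_k^2\ge 1/(4k)$. Cauchy–Schwarz applied to $w_k=\int_{k-1}^k dx/(2\sqrt x)$ gives $w_k^2\le\frac14\ln\frac k{k-1}$ for $k\ge2$. Hence
$$\gamma_n^2\ge\tfrac34+\tfrac14\ln n,\qquad \sum_{k=j}^n w_k^2\le1+\tfrac14\ln\frac nj .\tag{2}$$

## III. The Price of Scalability

We first prove a lower bound and evaluate deflation against it. We then prove the matching upper bound.

### A. The Unavoidable Loss

*Proposition 1:* $\rho_n\ge\gamma_n$.

*Proof:* Take $\mathbf X=\mathbf u\mathbf q^T$ with $\|\mathbf u\|_2=\|\mathbf q\|_1=1$. Then $f(\mathbf r)=|\mathbf u^T\mathbf r|$ and $V_K=\sqrt K=\sum_{k\le K}w_k$. If $\mathbf R$ has loss $\rho$, the partial sums of $\rho f(\mathbf r_k)$ dominate those of $w_k$. Since $w_k$ is positive and decreasing, summation by parts gives
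$$\gamma_n^2\le\rho\sum_k w_kf(\mathbf r_k)\le\rho\gamma_n,$$
where the last step uses $\sum_k f(\mathbf r_k)^2\le1$. $\square$

By continuity, full-rank data close to this matrix approach the same bound.

### B. Existing Approaches in Literature

Deflation [3], [7] chooses $\mathbf r_k$ to maximize $f$ among unit vectors orthogonal to $\mathbf r_1,\dots,\mathbf r_{k-1}$. It can be far from optimal even if every step is solved exactly.

*Proposition 2:* The worst-case loss of exact deflation is $\sqrt n$.

*Proof:* Let $\mathbf Y$ attain the first maximum in (1), and let $\mathbf\Pi_k$ project onto the orthogonal complement of $\mathbf r_1,\dots,\mathbf r_{k-1}$. Then $f(\mathbf r_k)=\max_{\mathbf z\in\mathcal Z}\|\mathbf\Pi_k\mathbf z\|_2$. Since $\mathbf Y-\mathbf\Pi_k\mathbf Y$ has rank less than $k$,
$$\sigma_k(\mathbf Y)\le\|\mathbf\Pi_k\mathbf Y\|_2\le\sqrt K f(\mathbf r_k).$$
Summing over $k\le K$ gives the upper bound. On the data of Proposition 1, deflation gives $f(\mathbf r_1)=1$ and $f(\mathbf r_k)=0$ for $k>1$, so the bound is attained. $\square$

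Our criterion is the competitive ratio used in incremental maximization [10], [11], where constant ratios are known for broad classes of set functions. Those results do not cover our problem, in which each chosen vector constrains all later ones.

### C. A Matching Upper Bound

Our main result is the following.

*Proposition 3:* We have $\rho_2=\gamma_2=\sec(\pi/8)$. Moreover, there is an absolute constant $C_0$ such that, for every $n$,
$$\gamma_n^2\le\rho_n^2\le\tfrac14\ln n+C_0 .$$
In particular, $\rho_n=\frac12\sqrt{\ln n}+\mathcal O(1/\sqrt{\ln n})$ as $n\to\infty$.

We begin with two tools. The first reduces the design of an ordered basis to a family of nuclear-norm inequalities.

*Proposition 4:* Let $\mathbf z_1,\dots,\mathbf z_n\in\mathcal Z$ and $\rho>0$, and let $s_1,\dots,s_n$ satisfy $\sum_{k\le K}s_k\ge V_K$ for all $K\le n$. Suppose that
$$\rho\,\|[a_1\mathbf z_1\cdots a_n\mathbf z_n]\|_*\ge\sum_k a_ks_k\quad\text{whenever }a_1\ge\dots\ge a_n\ge0.\tag{3}$$
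Then some orthonormal $\mathbf R$ has $\rho(\mathbf X,\mathbf R)\le\rho$.

*Proof:* Fix $\eta>0$. Since $n\le D$, there are linearly independent $\mathbf z_k'$ with $\rho\|\mathbf z_k'-\mathbf z_k\|_2\le\eta$. Let $\mathcal A$ be the convex hull of $\mathbf a^{(1)},\dots,\mathbf a^{(n)}$, where $a^{(K)}_k=\eta+\mathbb 1\{k\le K\}$. For $D\times n$ contractions $\mathbf C$ and $\mathbf a\in\mathcal A$, put
$$L(\mathbf C,\mathbf a)=\sum_k a_k\big(\rho\,\mathbf c_k^T\mathbf z_k'-s_k+\eta\big).$$
By (3) and the triangle inequality, $\max_{\mathbf C}L(\mathbf C,\mathbf a)\ge0$ for every $\mathbf a\in\mathcal A$. The minimax theorem gives a saddle point $(\mathbf C^*,\mathbf a^*)$ with $L(\mathbf C^*,\mathbf a^{(K)})\ge0$ for all $K$.

The matrix $\mathbf C^*$ maximizes $\operatorname{tr}(\mathbf C^T\mathbf T)$, where $\mathbf T=[a_1^*\mathbf z_1'\cdots a_n^*\mathbf z_n']$ has full column rank. If $\mathbf T=\mathbf U\mathbf\Sigma\mathbf V^T$ is its compact SVD, optimality forces $\mathbf C^*\mathbf v_i=\mathbf u_i$ for every $i$. So $\mathbf C^*=\mathbf U\mathbf V^T$ has orthonormal columns. Any limit point $\mathbf R$ of $\mathbf C^*$ as $\eta\to0$ is orthonormal and satisfies
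$$\rho\sum_{k\le K}f(\mathbf r_k)\ge\rho\sum_{k\le K}\mathbf r_k^T\mathbf z_k\ge\sum_{k\le K}s_k\ge V_K.\qquad\square$$

The second tool is the dual form of Arveson's distance formula [12]. We include the standard proof by triangular factorization.

*Proposition 5:* Let $\mathcal E_1\subset\dots\subset\mathcal E_n$ be subspaces with $\dim\mathcal E_j=j$. Suppose that $\mathbf c_1,\dots,\mathbf c_n$ satisfy
$$\sum_{k=j}^n(\mathbf v^T\mathbf c_k)^2\le\rho^2\|\mathbf v\|_2^2\quad\text{for all } j\le n,\ \mathbf v\in\mathcal E_j.\tag{4}$$
Then $\sum_k\mathbf t_k^T\mathbf c_k\le\rho\|[\mathbf t_1\cdots\mathbf t_n]\|_*$ whenever $\mathbf t_k\in\mathcal E_k$ for all $k$.

*Proof:* Project the $\mathbf c_k$ onto $\mathcal E_n$ and use an orthonormal basis adapted to the chain. Then $\mathbf T=[\mathbf t_1\cdots\mathbf t_n]$ is upper triangular, and by continuity we may take it to be invertible. Factor $(\mathbf T\mathbf T^T)^{1/2}=\mathbf G\mathbf G^T$ with $\mathbf G$ upper triangular, so that its $j$th column $\mathbf g_j$ lies in $\mathcal E_j$. The matrix $\mathbf W=\mathbf G^{-1}\mathbf T$ is upper triangular, and $\|\mathbf G\|_2^2=\|\mathbf W\|_2^2=\|\mathbf T\|_*$. By Cauchy–Schwarz and (4),
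$$\sum_k\mathbf t_k^T\mathbf c_k=\sum_{j\le k}W_{jk}\,\mathbf g_j^T\mathbf c_k\le\rho\|\mathbf W\|_2\|\mathbf G\|_2=\rho\|\mathbf T\|_*.\qquad\square$$

We now prove the upper bounds in Proposition 3, treating $n=2$ and general $n$ separately.

#### 1) Case $n=2$

Put $\phi=\pi/8$, so that $w:=w_2=\tan\phi$ and $\gamma_2=\sec\phi$. Normalize $V_1=1$ and take a unit vector $\mathbf u\in\mathcal Z$. Write a matrix attaining $V_2$ in polar form,
$$[\mathbf y_1\ \mathbf y_2]=[\mathbf q_1\ \mathbf q_2]\begin{bmatrix}m_1&t\\t&m_2\end{bmatrix},\qquad m_1+m_2=V_2,$$
with $\mathbf q_1,\mathbf q_2$ orthonormal and the last factor positive semidefinite. Negating $\mathbf y_2$ and $\mathbf q_2$ if necessary, assume $t\ge0$.

Suppose first that $m_i+wt\ge1$ for some $i$, say $i=1$. Take
$$\mathbf r_1=(\mathbf q_1+w\mathbf q_2)/\gamma_2,\qquad \mathbf r_2=(\mathbf q_2-w\mathbf q_1)/\gamma_2.$$
Then $\gamma_2f(\mathbf r_1)\ge m_1+wt\ge V_1$ and $\gamma_2f(\mathbf r_2)\ge m_2-wt$. The two bounds add up to $V_2$, as required.

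Otherwise, $m_i-wt>V_2-1$ for both $i$. Each $\ell_i=\|\mathbf y_i\|_2$ is positive, because $\ell_i\le1$ and $V_2\ge\|[\mathbf u\ \mathbf u]\|_*=\sqrt2$. Write $(m_i,t)=\ell_i(\cos\beta_i,\sin\beta_i)$ with $\beta_i\in[0,\pi/2]$. Semidefiniteness gives $\beta_1+\beta_2\le\pi/2$, and the lines through $\mathbf y_1$ and $\mathbf y_2$ make the angle $\pi/2-\beta_1-\beta_2$.

Let $\alpha_i\in[0,\pi/2]$ be the angle between the lines through $\mathbf u$ and $\mathbf y_i$. By the triangle inequality for angles, $\alpha_i\ge2\phi-\beta_i$ for some $i$. For this $i$, write $\pm\mathbf y_i=\ell_i(\mathbf u\cos\alpha_i+\mathbf v\sin\alpha_i)$ with a unit vector $\mathbf v\perp\mathbf u$, and take
$$\mathbf r_1=\mathbf u\cos\phi-\mathbf v\sin\phi,\qquad\mathbf r_2=\mathbf u\sin\phi+\mathbf v\cos\phi .$$
Then $\gamma_2f(\mathbf r_1)\ge1$. Since $3\phi-\beta_i\le\alpha_i+\phi\le5\phi$ and $\sin5\phi=\sin3\phi$,
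$$\gamma_2f(\mathbf r_2)\ge\gamma_2\ell_i\sin(\alpha_i+\phi)\ge\gamma_2\ell_i\sin(3\phi-\beta_i)=m_i-wt>V_2-1.$$
Hence $\rho_2\le\gamma_2$.

#### 2) General $n$

We assign a target value $s_k$ to position $k$ and meet it with a rescaled random column of an optimal solution of (1). We then show that some outcome satisfies (4).

*Step 1: Targets.* Deleting the least valuable column of an optimal contraction shows that $V_K/K$ is nonincreasing. Define
$$H_K=\max_{L\le K}\frac{V_L}{\sqrt L},\qquad H_0=H_1,\qquad s_k=\sqrt k\,H_k-\sqrt{k-1}\,H_{k-1}.$$
Then $\sum_{k\le K}s_k=\sqrt K H_K\ge V_K$. The sequence $H_K$ is nondecreasing, while $H_K/\sqrt K$ is nonincreasing. Indeed, if $H_K>H_{K-1}$, then
$$H_K/\sqrt K=V_K/K\le V_{K-1}/(K-1)\le H_{K-1}/\sqrt{K-1}.$$
It follows that $0<s_k\le H_k/\sqrt k$.

*Step 2: Random columns.* For each $K$ there is a finitely supported random vector $\mathbf y^{(K)}$ with
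$$f(\mathbf y^{(K)})=1,\qquad \mathbb E\,\mathbf y^{(K)}\mathbf y^{(K)T}\preceq\frac{\mathbf I}{H_K^{2}},\qquad\|\mathbf y^{(K)}\|_2^2\le\frac{6K}{H_K^2}.\tag{5}$$
To construct it, take $L\le K$ with $H_K=V_L/\sqrt L$ and a contraction $[\mathbf p_1\cdots\mathbf p_L]$ attaining $V_L$. Put $f_i=f(\mathbf p_i)$. Replacing two columns $\mathbf p_i,\mathbf p_j$ by two copies of $\mathbf p_j/\sqrt2$ leaves a contraction, so optimality gives $f_i+f_j\ge\sqrt2f_j$. Hence every $f_i\ge(\sqrt2-1)V_L/L$.

Let $\mathbf y^{(K)}=\mathbf p_i/f_i$ with probability $f_i^2/\sum_jf_j^2$. Then (5) follows from $\sum_i\mathbf p_i\mathbf p_i^T\preceq\mathbf I$, $\sum_jf_j^2\ge V_L^2/L=H_K^2$, and $(\sqrt2-1)^{-2}<6$.

*Step 3: The energy budget.* Position $k$ will use $\mathbf y^{(\mu k)}$, where $\mu=128$. Put $\xi_k=s_k^2/H_{\mu k}^2$, so that $\xi_k\le1/k$. We claim that
$$\sum_{k=j}^n\xi_k\le2+\tfrac14\ln\frac nj\qquad(1\le j\le n).\tag{6}$$
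The idea is that an increase of $H$ raises the targets, but has already lowered the energy needed at earlier positions.

Let $\Delta_k=H_k-H_{k-1}$ and $e_k=H_k^2-H_{k-1}^2$. We have $s_k=w_kH_k+\sqrt{k-1}\,\Delta_k$ and $2w_k\sqrt{k-1}\le1$. Step 1 gives $(k-1)\Delta_k\le H_{k-1}$. Therefore
$$s_k^2\le w_k^2H_k^2+H_k\Delta_k+H_{k-1}\Delta_k=w_k^2H_k^2+e_k .$$
Put $\nu_l=e_l/H_{\mu l}^2$. Using $H_k^2=H_{\mu k}^2-\sum_{l=k+1}^{\mu k}e_l$ and the monotonicity of $H$, we obtain
$$\xi_k\le w_k^2+\nu_k-w_k^2\sum_{l=k+1}^{\mu k}\nu_l .$$
Sum this over $j\le k\le n$. For $\mu j<l\le n$, the coefficient of $\nu_l$ is
$$1-\sum_{k=\lceil l/\mu\rceil}^{l-1}w_k^2\le1-\tfrac14\ln\frac{l}{\lceil l/\mu\rceil}\le1-\tfrac14\ln64<0.$$
For $l>n$ the coefficient is nonpositive. The remaining $\nu_l$ contribute at most $\sum_{l=j}^{\mu j}e_l/H_{\mu j}^2\le1$. Together with (2), this proves (6).

*Step 4: Sequential sampling.* Set $\Gamma=2e^{24\cdot768}$ and $\epsilon=1/(32\Gamma)$. Starting from $\mathcal E_0=\{\mathbf 0\}$, we construct $\mathbf c_k$, $\mathbf z_k$, and $\mathcal E_k$ for $k=1,\dots,n$. Let $\mathbf P_j$ denote the orthogonal projector onto $\mathcal E_j$.

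At step $k$, let $J$ be the largest integer strictly below $k^{1-2\epsilon}$, so that $0\le J<k$. Draw $\mathbf c_k$ from the distribution of $s_k\mathbf y^{(\mu k)}$ conditioned on
$$\|\mathbf P_J\mathbf c_k\|_2^2\le2k^{-\epsilon}.\tag{7}$$
Choose $\mathbf z_k\in\mathcal Z$ with $\mathbf z_k^T\mathbf c_k=f(\mathbf c_k)=s_k$. Let $\mathcal E_k$ be a $k$-dimensional subspace containing $\mathcal E_{k-1}$ and $\mathbf z_k$.

Before conditioning, the left side of (7) has mean at most $J\xi_k\le k^{-2\epsilon}$. By Markov's inequality, (7) holds with probability at least $1-k^{-\epsilon}/2$. Hence, by (5),
$$\mathbb E[\mathbf c_k\mathbf c_k^T\mid\text{past}]\preceq(1+k^{-\epsilon})\,\xi_k\mathbf I,\qquad\|\mathbf c_k\|_2^2\le6\mu k\xi_k\le768.\tag{8}$$

*Step 5: Verification of (4).* We use the matrix exponential method of Ahlswede and Winter [13]. For $j\le k\le n$, define
$$\mathbf A_{j,k}=\sum_{l=j+1}^k\mathbf P_j\mathbf c_l\mathbf c_l^T\mathbf P_j,\qquad\Phi_{j,k}=\operatorname{tr}\exp(24\mathbf A_{j,k}).$$
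Here $\mathbf A_{j,k}$ is regarded as an operator on $\mathcal E_j$, so $\Phi_{j,j}=j$. We combine (8) with the Golden–Thompson inequality $\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf B})$ for symmetric matrices and the bound
$$\exp(24\mathbf v\mathbf v^T)\preceq\mathbf I+24e^{24\|\mathbf v\|_2^2}\,\mathbf v\mathbf v^T,\qquad\mathbf v=\mathbf P_j\mathbf c_k .$$
For $k>j$, this gives
$$\mathbb E[\Phi_{j,k}\mid\text{past}]\le(1+24\kappa_{j,k}\xi_k)\,\Phi_{j,k-1},$$
with $\kappa_{j,k}$ as follows.

- If $j<k^{1-2\epsilon}$, then (7) bounds $\|\mathbf v\|_2^2$, and we take $\kappa_{j,k}=(1+k^{-\epsilon})e^{48k^{-\epsilon}}$. This is at most $1+\Gamma k^{-\epsilon}$, by convexity of $(1+x)e^{48x}$ on $[0,1]$.
- Otherwise $k\le j^{1+4\epsilon}$, and (8) allows $\kappa_{j,k}=\Gamma$.

By (6) and $\xi_k\le1/k$,
$$\sum_{k=j+1}^n\kappa_{j,k}\xi_k\le2+\tfrac14\ln\frac nj+\frac\Gamma\epsilon+4\epsilon\Gamma\ln j=b-\tfrac18\ln j,$$
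where $b=\frac14\ln n+2+32\Gamma^2$. Consequently $\mathbb E\,\Phi_{j,n}\le j^{-2}e^{24b}$, and some outcome has $\sum_j\Phi_{j,n}\le2e^{24b}$.

For that outcome, all eigenvalues of all the $\mathbf A_{j,n}$ are at most $b+1$. Adding the term $k=j$, which is bounded by (8), gives (4) with $\rho^2=b+769$. Proposition 5 with $\mathbf t_k=a_k\mathbf z_k$ now gives (3), and Proposition 4 completes the proof of Proposition 3. $\square$

The resulting $C_0$ is enormous, and the construction uses exact solutions of (1). The next section gives small constants and an algorithm.

## IV. Computation of Scalable $L_1$ Components

### A. Existing Approaches in Literature

For fixed $d$, the algorithm of [1, Sec. III-C] builds, at cost $\mathcal O(N^d)$, a set $\mathcal S$ of $\mathcal O(N^{d-1})$ binary vectors that contains, up to sign, the patterns $\operatorname{sgn}(\mathbf X^T\mathbf r)$ of generic $\mathbf r$. Thus every vertex of $\mathcal Z$ is $\pm\mathbf X\mathbf b$ for some $\mathbf b\in\mathcal S$. The exact $K$-component algorithm of [2] costs $\mathcal O(N^{Kd-K+1})$.

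The nuclear norm is a submodular function of the set of columns [14]. Greedy column selection therefore attains the fraction $1-1/e$ of $V_K$ [15]. The ordering in [11], which is not required to run in polynomial time, attains about $1/1.373$. These results give nested *subspaces*, with a new basis chosen in each one. We improve the greedy guarantee and then convert the greedy sequence into a single ordered basis.

### B. Greedy Nuclear-norm Design

For $k=1,\dots,n$, let
$$\mathbf z_k\in\arg\max_{\mathbf z\in\mathcal Z}\|[\mathbf z_1\cdots\mathbf z_{k-1}\ \mathbf z]\|_* .\tag{9}$$
Put $\mathbf Z_k=[\mathbf z_1\cdots\mathbf z_k]$, $F_k=\|\mathbf Z_k\|_*$, $F_0=0$, and $\delta_k=F_k-F_{k-1}$. The objective in (9) is convex and even, so it suffices to search over $\mathbf z=\mathbf X\mathbf b$ with $\mathbf b\in\mathcal S$. After an SVD of $\mathbf X$, each evaluation is a $d\times d$ eigenvalue computation. For fixed $d$ the whole sequence therefore costs $\mathcal O(N^d+nN^{d-1})$.

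*Proposition 6:* For every $K\le n$, we have $V_K\le\theta_KF_K$, where
$$\theta_K^2=\min\Big\{\tfrac{100}{49},\ 1+\tfrac{10}7\sqrt{d/K}\Big\}.$$
In particular, any $K$-dimensional subspace containing $\mathbf z_1,\dots,\mathbf z_K$ has an orthonormal basis with metric at least $0.7\,V_K$.

*Proof:* Fix $k\le K$ and $\mathbf z\in\mathcal Z$. Put
$$\mathbf M=(\mathbf Z_{k-1}\mathbf Z_{k-1}^T)^{1/2},\qquad\mathbf E=(\mathbf M^2+\mathbf z\mathbf z^T)^{1/2}-\mathbf M,\qquad\mathbf B=2\mathbf M+\mathbf E .$$
The matrix square root is monotone, so $\mathbf E\succeq\mathbf 0$. By (9), $\operatorname{tr}\mathbf E\le\delta_k$. Also $2\mathbf z\mathbf z^T=\mathbf B\mathbf E+\mathbf E\mathbf B$, and the range of $\mathbf B$ contains $\mathbf z$ and the range of $\mathbf E$. Multiplying by the pseudoinverse $\mathbf B^+$ and taking traces gives $\mathbf z^T\mathbf B^+\mathbf z=\operatorname{tr}\mathbf E$. Hence
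$$\mathbf z\mathbf z^T\preceq\delta_k\mathbf B\preceq\delta_k(2\mathbf M+\delta_k\mathbf I).$$
As $\mathbf z$ was arbitrary, $f(\mathbf c)^2\le\delta_k(2\mathbf c^T\mathbf M\mathbf c+\delta_k\|\mathbf c\|_2^2)$ for every $\mathbf c$.

Sum this over the columns of a contraction attaining $V_K$. We may take these columns in the range of $\mathbf X$, so their squared lengths add up to at most $p=\min\{K,d\}$. With $h=V_K^2/K$, Cauchy–Schwarz gives $h\le\delta_k(2F_{k-1}+p\delta_k)$. Equivalently,
$$h\le\delta_k\Big(F_{k-1}+\sqrt{F_{k-1}^2+ph}\Big).$$
Summing over $k\le K$ yields
$$V_K^2\le\int_0^{F_K}\Big(x+\sqrt{x^2+ph}\Big)\,dx.\tag{10}$$
Now $ph\le V_K^2$ and $\int_0^{0.7}(x+\sqrt{x^2+1})\,dx=0.9985\ldots<1$, so $F_K\ge0.7\,V_K$. Inequality (10) also gives $V_K^2\le F_K^2+F_KV_K\sqrt{d/K}$. Dividing by $F_K^2$ and using $V_K/F_K\le10/7$ proves the other bound. For the last assertion, take a polar factor of $\mathbf Z_K$ inside the subspace. $\square$

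*Proposition 7:* The vectors (9) and the targets $s_k=\theta_k\delta_k$ satisfy the hypotheses of Proposition 4 with
$$\rho^2=\sum_{k=1}^n\frac{\theta_k^2\,\delta_k}{F_k+F_{k-1}}\le\min\Big\{\tfrac{100}{49}\big(1+\tfrac12\ln n\big),\ \ \tfrac14\ln n+\tfrac45\ln d+\tfrac72\Big\}.\tag{11}$$

*Proof:* Since $\theta_k$ is nonincreasing, $\sum_{k\le K}s_k\ge\theta_KF_K\ge V_K$.

If $\mathbf C_1,\mathbf C_2$ are contractions, so is $[\mathbf C_1\cos\alpha\ \ \mathbf C_2\sin\alpha]$. Optimizing over these gives $\|[\mathbf A_1\ \mathbf A_2]\|_*^2\ge\|\mathbf A_1\|_*^2+\|\mathbf A_2\|_*^2$. For $a_1\ge\dots\ge a_n\ge a_{n+1}=0$, we have
$$\sum_ka_k^2\mathbf z_k\mathbf z_k^T=\sum_K(a_K^2-a_{K+1}^2)\mathbf Z_K\mathbf Z_K^T.$$
Since $\|\mathbf A\|_*$ depends only on $\mathbf A\mathbf A^T$, it follows that
$$\|[a_1\mathbf z_1\cdots a_n\mathbf z_n]\|_*^2\ge\sum_K(a_K^2-a_{K+1}^2)F_K^2=\sum_ka_k^2\delta_k(F_k+F_{k-1}).$$
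Cauchy–Schwarz now gives (3) with the stated $\rho$.

It remains to bound $\rho$. The identity $\int_0^\infty\ln(1+\sigma^2/x^2)\,dx=\pi\sigma$ gives
$$\delta_k=\max_{\mathbf z\in\mathcal Z}\frac1\pi\int_0^\infty\ln\Big(1+\mathbf z^T(\mathbf Z_{k-1}\mathbf Z_{k-1}^T+x^2\mathbf I)^{-1}\mathbf z\Big)dx,$$
so $\delta_k$ is nonincreasing. Hence $\lambda_k:=\delta_k/(F_k+F_{k-1})\le1/(2k-1)$. The first bound in (11) follows from $\sum_{k\le n}1/(2k-1)\le1+\frac12\ln n$.

For the second bound, use $\frac{x-1}{x+1}\le\frac12\ln x$ for $x\ge1$, together with $F_n\le\sqrt d\,\|\mathbf Z_n\|_2\le\sqrt{dn}\,F_1$. These give
$$\sum_k\lambda_k\le1+\tfrac12\ln(F_n/F_1)\le1+\tfrac14\ln(dn).$$
Finally, $\frac1{(2k-1)\sqrt k}\le\frac1{\sqrt{k-1}}-\frac1{\sqrt k}$ for $k\ge2$. Splitting the sum at $k=d$ therefore gives
$$\sum_k(\theta_k^2-1)\lambda_k\le\tfrac{51}{49}\big(1+\tfrac12\ln d\big)+\tfrac{10}7 .$$
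Adding the last two displays proves the second bound. $\square$

By (2) and (11), the loss is below $2.03\,\gamma_n$ for all data, and at most $\gamma_n+o(1)$ for fixed rank. Fig. 1 collects the steps. Steps 4 and 5 compute the saddle point of Proposition 4 through a convex program whose size does not depend on $N$. The output meets the bound (11) up to an error that vanishes with $\eta$.

> **The Scalable $L_1$-Component Algorithm**
>
> **Input:** $\mathbf X_{D\times N}$, length $n\le D$, tolerance $\eta>0$
>
> 1. Build the candidate set $\mathcal S$ of [1].
> 2. Select $\mathbf z_1,\dots,\mathbf z_n\in\mathbf X\mathcal S$ by (9).
> 3. Set $s_k\leftarrow\theta_k\delta_k$ and compute $\rho$ from (11). Form $\mathbf z_k'$ and $\mathcal A$ as in Proposition 4.
> 4. $\mathbf a^*\leftarrow\arg\min_{\mathbf a\in\mathcal A}\ \rho\|[a_1\mathbf z_1'\cdots a_n\mathbf z_n']\|_*-\sum_ka_k(s_k-\eta)$.
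> 5. $(\mathbf U,\mathbf\Sigma,\mathbf V)\leftarrow$ compact SVD of $[a_1^*\mathbf z_1'\cdots a_n^*\mathbf z_n']$.
>
> **Output:** $\mathbf R\leftarrow\mathbf U\mathbf V^T$

Fig. 1. Computation of one ordered basis for all $K\le n$.

## V. Numerical Illustration

The table evaluates the proved worst-case factors, rounded to two decimals. The upper bounds come from Proposition 3 for $n=2$ and from Proposition 7 otherwise.

| $n$ | 2 | 4 | 16 | 100 | 1024 |
|---|---|---|---|---|---|
| Lower bound $\gamma_n$ on $\rho_n$ | 1.08 | 1.16 | 1.30 | 1.47 | 1.65 |
| Upper bound on $\rho_n$ | 1.08 | 1.86 | 2.21 | 2.60 | 3.02 |
| Exact deflation | 1.41 | 2.00 | 4.00 | 10.00 | 32.00 |

For example, take $n=100$ and data along a single direction $\mathbf u$. Any basis that starts with the optimal first component keeps only 10% of $V_{100}$. A basis with $\mathbf u^T\mathbf r_k=w_k/\gamma_{100}$ keeps about 68% of $V_K$ for every $K\le100$.

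## VI. Conclusions

Requiring maximum-projection $L_1$ components to be scalable up to length $n$ costs a factor $\frac12\sqrt{\ln n}+o(1)$ in the worst case, compared with $\sqrt n$ for deflation. Nesting only the subspaces costs at most a constant. For data of fixed rank, the asymptotically optimal factor is attained from the single-component candidate set. We proved the exact equality $\rho_n=\gamma_n$ for $n=2$, and we do not know whether it holds for $n\ge3$.
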